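# Data subsampling for Poisson regression without reading the counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many responses must be read to solve Poisson regression with $p$th-root-link up to a factor $1+\varepsilon$, given a $d$-dimensional design and a bound $Y$ on the counts. The question comes from the coreset algorithm of Lie and Munteanu (2024), which selects rows obliviously, that is, without looking at the counts. Its stated sample size grows like $\sqrt{Y/\log Y}$ for the ID-link and polylogarithmically for the square root-link. For every fixed $\varepsilon>0$, we prove lower bounds against arbitrary estimators and give algorithms that match them up to logarithmic factors. The square root-link requires $\tilde\Theta(dY^{1/(1+\varepsilon)})$ counts. The ID-link requires the same number if they are chosen adaptively, and $\tilde\Theta(dY^{\max\{2/(2+\varepsilon),1/2\}})$ if they are chosen obliviously. The stated sample sizes are therefore too small for either link. For the ID-link in fixed dimension, $\sqrt{Y/\log Y}$ is the exact oblivious order when the approximation factor exceeds $3$, and it falls short by a power of $Y$ for every factor below $3$. We also settle integers $p\ge3$ in fixed dimension, where the answer is $\tilde\Theta(Y^{p/(p+2\varepsilon)})$.

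## 1 Introduction

Subsampling saves time and memory in regression. If the rows are selected from the design alone, it also saves measurements, because only the selected responses have to be collected. For least squares and least absolute deviations, nearly linear in $d$ many responses suffice for any fixed accuracy, however large the unread responses are [5, 7].

Lie and Munteanu [16] initiated the worst-case study of subsampling for Poisson regression with $p$th-root-link. Their algorithm keeps the extreme points of the design and samples the other rows by $\ell_p$ scores mixed with the uniform distribution. It never consults the counts when choosing rows. The counts enter only through the sample size, by way of a complexity parameter $\rho$ and the largest count $Y$. For the ID-link, that size contains the factor
$$\lambda:=\sqrt{Y/\log Y}.$$
They prove that $\lambda$ is the best slope parameter of a linear lower envelope of the loss. This shows that one step of the analysis is tight. It leaves open which dependence on $Y$ is necessary for a sampler of this kind.

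We answer this question for all algorithms that read some of the counts and must output $\tilde\beta$ with
$$f(X\tilde\beta)\le(1+\varepsilon)\min_\beta f(X\beta),\tag{1}$$
where $f$ is the negative log-likelihood of the full data.

### 1.1 Our contributions

For fixed $p$ and $\varepsilon$, for $d\ge5$, and for large $Y$, the number of counts needed for (1) is as follows, up to powers of $\log(dY)$. It does not depend on the number of rows.

| Link | Oblivious selection | Adaptive selection |
|---|---|---|
| $p=1$ | $d\,Y^{\max\{2/(2+\varepsilon),\,1/2\}}$ | $d\,Y^{1/(1+\varepsilon)}$ |
| $p=2$ | $d\,Y^{1/(1+\varepsilon)}$ | $d\,Y^{1/(1+\varepsilon)}$ |
| integer $p\ge3$, fixed $d$ | $Y^{p/(p+2\varepsilon)}$ | $Y^{p/(p+2\varepsilon)}$ |

1. We prove the lower bounds in the table against arbitrary estimators (Theorems 5.2 and 5.3). The bound $\tilde\Omega(dY^{1/(1+\varepsilon)})$ holds even for data with $\rho=O(1)$.
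2. We prove the matching upper bounds with no assumption on $\rho$ (Theorem 4.3). In particular, adaptivity saves a power of $Y$ for the ID-link and for no other integer $p$.
3. For the ID-link with fixed $d$ and $\varepsilon>2$, we show that the oblivious complexity is $\Theta(\lambda)$, including the logarithm (Theorems 4.4 and 5.3).
4. We show that the obstacle to domain shifting for $p\ge3$ found in [16] is reflected in the exponent for every algorithm. A different shift attains that exponent.
5. We give a two-dimensional instance on which the algorithm of [16], at its stated sample size, has approximation ratio at least $3/2-o(1)$ (Proposition 5.4).

### 1.2 Our techniques

Suppose that one of $M$ identical rows has count $Y$ and the others have count $1$. The optimum predicts a mean of about $Y/M$ and pays about $Y\log M$. An algorithm that misses the large count and predicts $\mu$ pays about $Y\log(Y/\mu)$. It cannot choose a large $\mu$, because the large count might not exist. The ratio of these logarithms puts $\varepsilon$ into the exponent.

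The link determines how this example can be strengthened. For $p=1$, rows with large counts are insensitive to shifts of the predictor. We can therefore hide the group among $M$ other groups at little cost to the optimum, and an oblivious algorithm has to search all of them. For $p\ge3$, rows with large counts are very sensitive to shifts, and a few of them force $\mu\ll1$.

A small oblivious sample cannot even approximate the value of the loss on these instances, so our upper bounds do not construct coresets. We run a stochastic proximal method and compare the loss of a row before and after its count is read. We show that the two differ by at most a factor of about $1+\varepsilon$, once the cost of the step is included. For the ID-link, the step is controlled by an entropy term and a self-concordant barrier. The resulting inequality has to be checked at the two ends of an interval, and these give the exponents $1/2$ and $2/(2+\varepsilon)$.

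### 1.3 Related work

The closest work is [16], from which we take the model, the parameter $\rho$, and the idea of shifting a solution away from the boundary. Impossibility results for the log-link appear in [17]. Subsampling and active learning for generalized linear models under statistical assumptions are studied in [1, 4, 20]. We know of no earlier worst-case lower bounds on the number of counts needed for root-links.

Worst-case label complexity has been studied for $\ell_p$ losses and symmetric $M$-estimators [5, 7, 18], and for single-index models with an additional additive error [10]. Those results do not cover the Poisson loss, which is singular at the boundary and is not a function of the residual. Both [5] and [18] remark that adaptivity appears to be of limited use in regression.

Several of our tools are known. Hiding a large response is a standard lower bound device [10, 18]. Our sampling scores are variants of Lewis weights [8, 15] and of the multiscale weights of [12]. We use the standard analysis of Bregman proximal steps [6, 14], barrier regularization as in online learning [2, 13], leave-one-out stability [3], and a trimmed version of the metric median [9].

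## 2 Preliminaries and the query model

Let $X\in\mathbb R^{n\times d}$ have a column space $V$ that contains the all-ones vector $\mathbf 1$. We write $z=X\beta$, so the feasible set is the cone $\mathcal D=V\cap\mathbb R^n_{>0}$. The counts satisfy $y_i\in\{1,\dots,Y\}$, where $Y\ge3$ is known. We exclude zero counts, with which the infimum of the loss can vanish. For an integer $p\ge1$, row $i$ has predicted mean $z_i^p$, and the loss is
$$f(z)=\sum_{i=1}^n g_{y_i}(z_i),\qquad g_y(a)=a^p-py\log a+\log y!\,.$$
The function $f$ is convex and has a minimizer $z^*\in\mathcal D$. Put $\mathrm{OPT}=f(z^*)$. As in [16], the data are *$\rho$-complex* if $\|z\|_p^p\le\rho\|z-y^{1/p}\|_p^p$ for all $z\in V$.

**Definition 2.1.** Let $k_{\rm ad}(d,Y)$ be the least $k$ such that some randomized algorithm, for every $n$, $X$ and $y$, reads $X$ and at most $k$ counts and outputs $z\in\mathcal D$ with $f(z)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. Define $k_{\rm ob}(d,Y)\ge k_{\rm ad}(d,Y)$ in the same way for *oblivious* algorithms, which choose all rows before reading any count.

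Implicit constants may depend on $p$ and $\varepsilon$, and a tilde hides powers of $\log(dY)$. The parameter $\kappa>0$ is always smaller than a suitable constant depending on $p$ and $\varepsilon$.

We compare predictions in the squared Hellinger distance
$$h(a,b)=(a^{p/2}-b^{p/2})^2,\qquad H(z,v)=\sum_i h(z_i,v_i).$$
Let $c_y=g_y(y^{1/p})$ be the minimum of $g_y$.

**Lemma 2.2.** *We have $\max\{1,\frac12\log(2\pi y)\}\le c_y\le1+\frac12\log y$. For $a,b>0$:*

1. *$g_y(a)\ge c_y+h(a,y^{1/p})$.*
2. *$g_y(b)+Rb^p\ge y\log R$ for every $R>0$.*
3. *If $a\le b$, then $g_y(a)\le g_y(b)+y\log(b^p/a^p)$.*
4. *If $0<t\le1/2$ and $a^{p/2}\ge(1-t)b^{p/2}$, then $g_y(a)\le(1+16t)g_y(b)+10h(a,b)/t$.*
5. *If $a^p\ge y$, then $g_y(a)\le c_y+(a^p-y)^2/(2y)$.*

Part 1 gives
$$f(z)\ge n,\qquad H(z,v)\le2f(z)+2f(v).\tag{2}$$
For $p=1$, optimality under scaling gives $\|z^*\|_1=\|y\|_1$. In that case $g_y'\ge1/2$ on $[2Y,\infty)$, so
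$$\sum_i(z_i-2Y)_+\le2f(z),\qquad\|z\|_1\le4Yf(z).\tag{3}$$

Appendix A states the published results that we use. All proofs are in Appendices B to E.

## 3 Subsample construction

Let $\Phi$ be the barrier for $\mathcal D$ from Fact A.2. Define
$$\Psi(z)=\sum_jz_j\log z_j+\frac nd\Phi(z)\quad(p=1),\qquad\Psi(z)=\sum_jz_j^p\quad(p\ge2).$$
The domain of $\Psi$ is $\mathcal D$ for $p=1$ and its closure $\overline{\mathcal D}$ for $p\ge2$. Let
$$B(z',z)=\Psi(z')-\Psi(z)-\langle\nabla\Psi(z),z'-z\rangle$$
be its Bregman divergence.

A *sampling scheme* of size $S$ assigns to each $z$ positive rates $\pi_i(z)$ with sum at most $S$, and a shifted point $\hat z\in\mathcal D$. Neither assignment may depend on the counts. The cost of a proximal step on row $i$ is
$$A_i(z)=\min_{z'}\big[g_{y_i}(z_i')+\pi_i(z)B(z',z)\big].\tag{4}$$
We call the scheme *stable* if, for all $z$ and all counts,
$$f(\hat z)\le(1+\varepsilon+O(\kappa))\sum_iA_i(z).\tag{5}$$
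It is *oblivious* if its rates do not depend on $z$. Raising the rates preserves stability, so we may assume that they sum to exactly $S$.

### 3.1 Bounding the sensitivities

We first bound how far one prediction can move in terms of the total movement. None of these scores depends on the counts.

**Lemma 3.1.** *There are scores $\xi_i\ge0$ with the following properties.*

*(a) For $p\ge2$, the scores depend only on $X$, and $h(z_i,z_i')\le\xi_iH(z,z')$ for all $z,z'\in\overline{\mathcal D}$. Their sum is at most $d$ for $p=2$ and is $O(d^p)$ in general.*

*(b) For $p=1$, given $z\in\mathcal D$ and $\delta\in(0,1/2)$, the scores have sum $O(d\log(1/\delta))$, and $h(z_i,z_i')\le\xi_i(H(z,z')+\delta\|z\|_1)$ for all $z'\in\mathcal D$.*

*(c) For $p=1$, there are also scores $\xi_i\ge d/n$ with sum at most $2d$ that depend only on $X$ and satisfy the following. For each $z\in\mathcal D$ there are $e_i\ge0$ with $\sum_ie_i\le\sum_j(z_j-2Y)_+$ such that, whenever $z+\Delta\in\mathcal D$,*
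$$\frac{\Delta_i^2}{Yn\xi_i/d+e_i+|\Delta_i|}\le16\,\xi_iH(z,z+\Delta).$$

### 3.2 Bounding the cost of an unread count

The next two lemmas concern a single row with count $y\le Y$. In applications, $a$ and $b$ are its predictors before and after a proximal step, and $P$ is the penalty in (4). The first lemma applies when the penalty dominates the Hellinger movement of the row.

**Lemma 3.2.** *Let $W,q\ge1$ and*
$$K=4\kappa^{-2}\big(W(1+q)^q\big)^{1/\varepsilon}\,Y^{q/(q+\varepsilon)}.$$
*Suppose that $a,P,e\ge0$ and $\hat a,b>0$ satisfy*
$$\hat a^{p/2}\ge(1-\kappa/2)a^{p/2},\qquad Kh(a,b)\le P+e,\qquad(b/\hat a)^p\le W(1+P/K)^q.$$
*Then $g_y(\hat a)\le(1+\varepsilon+20\kappa)(g_y(b)+P+e)+20h(a,\hat a)/\kappa$.*

Our oblivious scores for the ID-link do not give this domination. The second lemma replaces it by two weaker bounds on the penalty.

**Lemma 3.3.** *Let $p=1$, $1\le\Lambda\le Y$, and*
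$$K_0=\max\{\sqrt\Lambda,\;Y^{2/(2+\varepsilon)}\},\qquad K=4\kappa^{-4}K_0.$$
*Let $a,b>0$, $\Delta=b-a$, $\omega\ge1$ and $e\ge0$. Suppose that*
$$P\ge\frac{K\Delta^2}{\omega\Lambda+e+|\Delta|}\qquad\text{and}\qquad P\ge\frac{K\omega\Delta^2}{a(a+|\Delta|)}.\tag{6}$$
*Then $g_y(a)\le(1+\varepsilon+16\kappa)(g_y(b)+P)+(10+\varepsilon)\kappa e$.*

### 3.3 Combining the results into sampling schemes

For $p=1$ the barrier makes a shift unnecessary. For $p=2$ we shift the intercept, as in [16]. For $p\ge3$ we shift towards the centroid of a neighborhood of $z$ in the feasible cone.

**Theorem 3.4.** *Let $\kappa=\Theta(1/\log(dY))$. There are stable oblivious schemes of size*
$$S=\begin{cases}\tilde O\big(dY^{\max\{2/(2+\varepsilon),1/2\}}\big)&p=1,\\ \tilde O\big(dY^{1/(1+\varepsilon)}\big)&p=2,\\ \tilde O\big(d^{O(1)}Y^{p/(p+2\varepsilon)}\big)&p\ge3.\end{cases}$$
*For $p=1$ there is also a stable scheme of size $\tilde O(dY^{1/(1+\varepsilon)})$ whose rates depend on $z$.*

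## 4 Main approximation result

The algorithm runs in epochs. An epoch receives a point $z^0\in\mathcal D$, initially $\mathbf 1$, and proceeds as follows.

1. Compute a starting point $z^1$ from $z^0$ by Lemma 4.1.
2. For $t=1,\dots,T$, where $T=\lceil S\log(dY)/\kappa\rceil$, draw row $i$ with probability $\pi_i(z^t)/S$ and read $y_i$. Let $z^{t+1}$ be the minimizer in (4) for $z=z^t$.
3. Return the average of $\hat z^1,\dots,\hat z^T$.

For an oblivious scheme, the rows of all epochs can be drawn in advance.

**Lemma 4.1.** *Let $\kappa=\Theta(1/\log(dY))$. From $z^0\in\mathcal D$ one can compute, without reading counts, a point $z^1$ for which some $v\in\mathcal D$ satisfies*
$$f(v)\le(1+\kappa)\mathrm{OPT},\qquad B(v,z^1)=O(\log(dY))\,f(z^0).$$

This leads to a bound on the expected loss. Markov's inequality would multiply $\varepsilon$ by a constant and thereby change the exponent of $Y$. The following lemma avoids that loss.

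**Lemma 4.2.** *Suppose a random point $z\in\mathcal D$ satisfies $\mathbb Ef(z)\le F$. From $\lceil\kappa^{-4}\rceil$ independent copies one can compute, without knowing $F$ or any count, a point $\bar z\in\mathcal D$ such that $f(\bar z)\le(1+O(\kappa))F$ with probability at least $0.9$.*

**Theorem 4.3.** *For every fixed $\varepsilon>0$, the bounds displayed in Theorem 3.4 hold for $k_{\rm ob}(d,Y)$. For $p=1$ we also have $k_{\rm ad}(d,Y)=\tilde O(dY^{1/(1+\varepsilon)})$.*

For approximation factors above $3$, a regularized maximum likelihood estimate on the subsample removes all superfluous logarithms, at the price of a factor $\sqrt d$.

**Theorem 4.4.** *For $p=1$ and fixed $\varepsilon>2$, we have $k_{\rm ob}(d,Y)=O\big(d^{3/2}\sqrt{Y/\log Y}\big)$.*

## 5 Lower bounds

Our hard designs are block diagonal. A *block* is a design with $m\le Y/\log^2Y$ rows and at most five columns, including an intercept, together with base counts. Among its rows are $M$ identical rows of count $1$, called the *low rows*. We need three properties, where $\mu>0$ is a parameter and all losses refer to the base counts of the block.

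- **(L1)** Some feasible fit has loss $O(m\log Y)$.
- **(L2)** Some feasible fit has loss $O(m\log Y+Y)$ and mean $Y/M$ on the low rows.
- **(L3)** For $\ell\ge1$, every feasible fit of loss at most $\ell m$ has mean at most $\ell^p\mu$ on the low rows.

A block is *movable* if its rows split into groups of size $M$, each of which can serve as the low rows for a suitable choice of base counts.

**Lemma 5.1.** *Let $Y$ be sufficiently large. If a block satisfies (L1)–(L3) and*
$$Y/\mu\ge M^{1+\varepsilon}\log^{4p+1}Y,\tag{7}$$
*then $k_{\rm ad}(d,Y)=\Omega(dM/\log Y)$ for all $d\ge5$. If the block is movable, then $k_{\rm ob}(d,Y)=\Omega(dm/\log Y)$.*

We apply the lemma to three blocks: a single repeated point, three points on a line, and a grid on a paraboloid.

**Theorem 5.2.** *Fix $p$ and $\varepsilon>0$. For all $d\ge5$ and all sufficiently large $Y$:*

*(a) $k_{\rm ad}(d,Y)=\tilde\Omega(dY^{1/(1+\varepsilon)})$, even for data with $\rho=O(1)$.*

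*(b) If $p\ge3$, then $k_{\rm ad}(d,Y)=\tilde\Omega(dY^{p/(p+2\varepsilon)})$.*

*(c) If $p=1$, then $k_{\rm ob}(d,Y)=\tilde\Omega(dY^{2/(2+\varepsilon)})$.*

These exponents tend to zero as $\varepsilon$ grows. For the ID-link, a second obstruction persists for every constant approximation factor.

**Theorem 5.3.** *For $p=1$, fixed $\varepsilon>0$, all $d\ge5$ and all sufficiently large $Y$, we have $k_{\rm ob}(d,Y)=\Omega\big(d\sqrt{Y/\log Y}\big)$.*

Together with Section 4, this proves the table in Section 1.1.

Finally, we return to the algorithm of [16]. The next example has distinct rows and only two extreme points, so keeping the convex hull does not help.

**Proposition 5.4.** *Let $p\in\{1,2\}$, $n=\lceil Y^{2/3}\rceil$, and $x_i=(1,i/n)$ for $i\in[n]$. Consider an algorithm that keeps rows $1$ and $n$, selects $o(n)$ further rows obliviously, and minimizes a positively weighted loss on these rows over a domain containing $z=\mathbf 1$. As $Y\to\infty$, there are $16$-complex data on which its approximation ratio is at least $3/2-o(1)$ with probability $1-o(1)$.*

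The sample sizes stated in [16, Theorem 3.8] are $o(n)$ on these data. Hence Algorithms 1 and 2 of that paper do not have the guarantee of its Theorem 4.2. The gap is in the sensitivity bound [16, Lemma 3.7]. Its proof groups the rows with $x_i\beta\le y_i^{1/p}$ by their loss at $\beta$, and obtains $2/n_j$ for a group of size $n_j$. The groups depend on $\beta$ and can be singletons, so the stated term $2/n$ does not follow. Proposition 5.4 makes no claim about coresets chosen after all counts have been read.

## 6 Concluding remarks

We have determined the exponent of $Y$ for every integer $p$ and every fixed approximation factor, with and without adaptivity. The square root-link has the smallest oblivious exponent of all these links.

Some questions remain. The dependence on $d$ is tight up to logarithms only for $p\in\{1,2\}$, and we have not optimized the dependence on $\varepsilon$ as $\varepsilon\to0$. The instances of Theorems 5.2(b), 5.2(c) and 5.3 do not have bounded $\rho$, so a bound on $\rho$ might lower those exponents, though not below $1/(1+\varepsilon)$. Finally, we count only the responses read. Our algorithms use centroids and a universal barrier, and we make no claim about their running time.

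## A Details on the tools

In the upper bounds we assume without loss of generality that $\dim V=d$.

**Fact A.1** (Lewis weights [8, 15]). Every $r$-dimensional subspace of $\mathbb R^n$ has weights $\sigma_i\ge0$ with sum $r$ and a Euclidean norm $\|\cdot\|_L$ such that its elements satisfy $|w_i|\le\sigma_i\|w\|_L$ and $\|w\|_L\le\|w\|_1$.

**Fact A.2** (Universal barrier [19, Chapter 2]). The cone $\mathcal D$ has a self-concordant barrier $\Phi$ such that $\Phi(tz)=\Phi(z)-\nu\log t$, with $\nu=O(d)$. It satisfies $\langle\nabla\Phi(z),z\rangle=-\nu$ and $\langle\nabla\Phi(z),v\rangle\le0$ for $v\in\overline{\mathcal D}$. Its Bregman divergence satisfies
$$B_\Phi(z+\Delta,z)\ge\frac{\Delta_i^2}{2z_i(z_i+|\Delta_i|)}\qquad\text{for every }i.\tag{8}$$

To see (8), let $r$ be the local norm of $\Delta$ at $z$. Self-concordance gives $B_\Phi\ge r-\log(1+r)\ge r^2/(2+2r)$. The open unit ball of the local norm around $z$ lies in $\mathcal D$, so $r\ge|\Delta_i|/z_i$.

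**Fact A.3** (Minkowski–Radon, see [11]). A nonnegative affine function on an $r$-dimensional convex body is everywhere at most $r+1$ times its value at the centroid.

**Fact A.4** (Three-point inequality [6]). If $\phi$ is convex and $z^+$ minimizes $\phi(\cdot)+\pi B(\cdot,z)$ over a convex set, then every $v$ in that set satisfies
$$\phi(z^+)+\pi B(z^+,z)\le\phi(v)+\pi B(v,z)-\pi B(v,z^+).$$

**Fact A.5** ([5]). There is an oblivious algorithm that reads $O(d\log(2d))$ entries of $y$ and, with probability at least $0.99$, returns $z^0\in V$ with $\|z^0-y\|_1\le2\min_{z\in V}\|z-y\|_1$.

## B Proofs for the preliminaries

**Proof of Lemma 2.2.** The bounds on $c_y=y-y\log y+\log y!$ follow from $c_1=1$ and Stirling's bounds. With $x=a^p/y$ we have
$$g_y(a)=c_y+y(x-1-\log x).$$
Part 1 follows from $\log x\le2(\sqrt x-1)$. Part 5 follows from $x-1-\log x\le(x-1)^2/2$ for $x\ge1$. The left side of part 2 has minimum $c_y+y\log(1+R)$, attained at $b^p=y/(1+R)$. Part 3 is immediate.

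For part 4, put $r=a^{p/2}$, $s=b^{p/2}$ and $u=\sqrt y$. The loss is convex in $r$, so
$$g_y(a)-g_y(b)\le\frac{2(r-u)(r+u)}{r}(r-s).$$
If $r\ge u/4$, the right side is at most
$$10|r-s|\big(|s-u|+|r-s|\big)\le5t\,g_y(b)+(5/t+10)h(a,b),$$
by part 1, and $5/t+10\le10/t$. If $r<u/4$, it is at most $2u^2(s-r)_+/r\le4tu^2$. In that case $s\le2r<u/2$, so $u^2\le4g_y(b)$. ∎

## C Proofs for subsample construction

For $p\ge2$ and $a,b\ge0$, the four quantities
$$h(a,b),\quad(a-b)^2(a+b)^{p-2},\quad a^{p-2}(a-b)^2+|a-b|^p,\quad b^p-a^p-pa^{p-1}(b-a)\tag{9}$$
agree up to constant factors. Indeed, they are homogeneous of degree $p$, and on the segment $a+b=1$ they vanish only at $a=b$, to order exactly two. Hence $B=\Theta(H)$ for $p\ge2$.

For $p=1$, put $\mathrm{KL}(v,w)=\sum_j(v_j\log(v_j/w_j)-v_j+w_j)$. As in Lemma 2.2(1), we have $\mathrm{KL}\ge H$. Hence $B\ge H+(n/d)B_\Phi$.

**Proof of Lemma 3.1.** (a) For $p=2$, take the leverage scores of $V$. For $p\ge3$, the vector with entries $(z_i-z_i')^2(z_i+z_i')^{p-2}$ is nonnegative. It lies in the span of the coordinatewise products of $p$ columns of $X$, which has dimension at most $d^p$. Apply Fact A.1 to this span and use (9).

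For (b) and (c), we first construct weights. Let $w\in\mathbb R^n_{>0}$ and $t>0$. Given $\tau\ge0$ with sum $d$, put $o=w+t\tau$, and let $\Pi$ be the orthogonal projector onto $\{(v_j/\sqrt{o_j})_j:v\in V\}$. The map $\tau\mapsto(\Pi_{jj})_j$ is continuous and preserves the simplex. By Brouwer's theorem, we can choose $\tau$ so that
$$\Pi_{jj}=\tau_j\le o_j/t\qquad\text{for all }j.\tag{10}$$

Write $\Delta=z'-z$, $Q_j=\Delta_j^2/(z_j+|\Delta_j|)$ and $Q=\sum_jQ_j$. Then
$$Q_j/4\le h(z_j,z_j')\le2Q_j,\qquad|\Delta_j|\le z_j+Q_j.$$
We also use the following implication for $\alpha>0$, $s\ge0$ and $C\ge1$, which follows by distinguishing $|x|\le s$ from $|x|>s$:
$$x^2\le Cs(\alpha+s)\quad\Longrightarrow\quad\frac{x^2}{\alpha+|x|}\le Cs.\tag{11}$$

(b) Take $w=z$, and let $N=\sum_j\Delta_j^2/o_j$. By (10),
$$\Delta_j^2\le\tau_jo_jN\le o_j^2N/t.$$
If $N=t$, then $|\Delta_j|\le o_j$ for all $j$, and so $Q\ge t/2$. Since $Q$ increases strictly along rays in $V$, the inequality $Q\le t/2$ implies $N\le t$. It therefore implies $\Delta_i^2\le t\tau_i(z_i+t\tau_i)$, and (11) gives $Q_i\le t\tau_i$.

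Now use the scales $t=2^k\delta\|z\|_1$ for $1\le k\le\lceil\log_2(2/\delta)\rceil$, with weights $\tau^{(t)}$. If $Q\le\|z\|_1$, the smallest scale $t\ge2Q$ gives
$$Q_i\le4(Q+\delta\|z\|_1)\sum_t\tau_i^{(t)}.$$
If $Q>\|z\|_1$, then $\|\Delta\|_1\le2Q$, and the Lewis weights of $V$ give $Q_i\le|\Delta_i|\le2\sigma_iQ$. So $\xi_i=32(\sigma_i+\sum_t\tau_i^{(t)})$ suffices.

(c) Take $w=Y\mathbf 1$ and $t=nY/d$. The fixed point equation does not depend on $Y$. Put $\xi_i=o_i/t=\tau_i+d/n$ and $G_{ij}=\Pi_{ij}\sqrt{o_i/o_j}$. Then $\Delta_i=\sum_jG_{ij}\Delta_j$. From (10), $|\Pi_{ij}|\le\sqrt{\tau_i\tau_j}$ and $\sum_j\Pi_{ij}^2=\tau_i$, we get
$$|G_{ij}|\le\xi_i,\qquad\sum_jG_{ij}^2o_j\le\xi_io_i,\qquad\sum_iG_{ij}^2/\xi_i=t\tau_j/o_j\le1.$$
Define $e_i=\xi_i^{-1}\sum_jG_{ij}^2(z_j-2Y)_+$. The third inequality gives the required bound on $\sum_ie_i$.

We have $z_j+|\Delta_j|\le4o_j+2(z_j-2Y)_++Q_j$. By Cauchy–Schwarz,
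$$\Delta_i^2\le Q\sum_jG_{ij}^2(z_j+|\Delta_j|)\le4\xi_iQ\,(o_i+e_i+\xi_iQ).$$
The claim follows from (11), $Q\le4H$ and $o_i=Yn\xi_i/d$. ∎

**Proof of Lemma 3.2.** If $\hat a^{p/2}\ge(1-\kappa)b^{p/2}$, the claim follows from Lemma 2.2(4), the bound $K\ge\kappa^{-2}$, and
$$h(\hat a,b)\le2h(a,\hat a)+2(P+e)/K.$$

Otherwise $a^{p/2}\le(1-\kappa/2)b^{p/2}$, so $P+e\ge\kappa^2Kb^p/4$. Lemma 2.2(2) gives
$$g_y(b)+P+e\ge y\log(\kappa^2K/4).$$
We have $1+P/K\le(1+qY/K)\exp(P/(qy))$. Lemma 2.2(3) therefore gives
$$g_y(\hat a)\le g_y(b)+P+y\log\big(W(1+qY/K)^q\big).$$
By the choice of $K$,
$$W(1+qY/K)^q\le W(1+q)^qY^{q\varepsilon/(q+\varepsilon)}=(\kappa^2K/4)^\varepsilon.$$
The last three displays prove the claim. ∎

**Proof of Lemma 3.3.** We assume $\kappa\le\min\{1/4,1/\varepsilon\}$.

*Case 1: $\sqrt a\ge(1-\kappa)\sqrt b$.* Then $|\Delta|\le a$ and $h(a,b)\le\Delta^2/a\le a$. By Lemma 2.2(4), it suffices to show $\Delta^2/a\le\kappa^2(P+e)$. This is clear if $a\le\kappa^2e$. It follows from the second bound in (6) if $a\le\kappa^2K\omega/2$. If neither condition holds, then
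$$\omega\Lambda+e+|\Delta|\le\kappa^{-2}a\,(2\Lambda/K+2)\le4\kappa^{-2}aK_0=\kappa^2Ka,$$
and the first bound in (6) applies.

*Case 2: $\sqrt a<(1-\kappa)\sqrt b$.* Then $\Delta\ge\kappa b$. Put $A=g_y(b)+P$ and $x=y/\omega\le Y$. The second bound in (6) gives $b/a\le P/(K_0\omega)$. By Lemma 2.2(3) and $y\log(P/y)\le P-y$,
$$g_y(a)\le A-y+y\log(x/K_0).\tag{12}$$
We may thus assume $K_0<x\le Y$.

Let $\theta=\min\{1,x/\Lambda\}$. Then $K_0\theta\ge1$ and $\theta\omega\Lambda\le y$. The first bound in (6) and the AM–GM inequality give
$$P+\kappa\theta(\omega\Lambda+e+\Delta)\ge2\sqrt{\kappa\theta K}\,\Delta.$$
Since $\kappa\theta\le1\le\sqrt{\kappa\theta K}$, it follows that
$$P+\kappa(y+e)\ge\sqrt{\kappa\theta K}\,\Delta\ge\sqrt{K_0\theta}\,b.$$
Lemma 2.2(2) now gives
$$A+\kappa(y+e)\ge\frac y2\log(K_0\theta).\tag{13}$$

Consider the function
$$\frac\varepsilon2\log\big(K_0\min\{1,x/\Lambda\}\big)-\log(x/K_0).$$
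It is concave in $\log x$. It is nonnegative at $x=K_0$ because $K_0^2\ge\Lambda$, and at $x=Y$ because $K_0^{1+\varepsilon/2}\ge Y$. So it is nonnegative in between. Combining this with (12) and (13) yields
$$g_y(a)\le A-y+\varepsilon(A+\kappa y+\kappa e)\le(1+\varepsilon)A+\varepsilon\kappa e.\qquad∎$$

**Proof of Theorem 3.4.** For row $i$, let $z'=z+\Delta$ attain (4). Put $a=z_i$, $\hat a=\hat z_i$, $b=z_i'$ and $P=\pi_iB(z',z)$. In each case below, $K$ is the value in the lemma being applied.

*$p=1$, oblivious.* Take $\hat z=z$ and $\pi_i=16K\xi_i$, with the scores of Lemma 3.1(c). That lemma and (8) give (6) with $\Lambda=Y$, $\omega=n\xi_i/d$ and $e=e_i$. Apply Lemma 3.3. By (3), the error terms sum to $O(\kappa)f(z)$.

*$p=1$, adaptive.* We apply Lemma 3.2 with $q=1$ and $W=2$. Take $\hat z=z$ and $\pi_i=K(\xi_i+2d/n)$, with the scores of Lemma 3.1(b) for $\delta=(\kappa/(KdY))^2$. Then $Kh(a,b)\le P+e_i$, where $e_i=K\xi_i\delta\|z\|_1$. By (3), these errors sum to $O(\kappa)f(z)$. If $b>a$, then (8) gives $P/K\ge(b-a)^2/(ab)\ge b/a-2$. So $b/a\le2(1+P/K)$ always holds.

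*$p=2$.* Take $\hat z=z+\kappa\mathbf 1$ and $\pi_i=K\xi_i$, with the leverage scores. Then $P\ge K(a-b)^2$, and so $(b/\hat a)^2\le2\kappa^{-2}(1+P/K)$. Apply Lemma 3.2 with $q=1$, $W=2\kappa^{-2}$ and $e=0$. Here $H(z,\hat z)=\kappa^2n$.

*$p\ge3$.* Let $N(\Delta)=\sum_j(z_j^{p-2}\Delta_j^2+|\Delta_j|^p)$. This function is convex, and $N(t\Delta)\le t^2N(\Delta)$ for $t\in[0,1]$. Let $\bar c$ be the centroid of the convex body $\{v\in\overline{\mathcal D}:N(v-z)\le n\}$. Put
$$\hat z=z+(\kappa/p)(\bar c-z).$$
Then $\hat z\in\mathcal D$ and $\hat a^{p/2}\ge(1-\kappa/2)a^{p/2}$. By (9), $H(z,\hat z)=O(\kappa^2n)$.

Take $\pi_i=CK(\xi_i+1/n)$, with the scores of Lemma 3.1(a) and a large constant $C$. By (9), $P\ge Kh(a,b)$ and $P\ge KN(\Delta)/n$. For $t=(1+P/K)^{-1/2}$, the point $z+t\Delta$ therefore lies in the body, and its $i$th coordinate is at least $tb$. Fact A.3 gives $\hat a\ge\kappa tb/(p(d+1))$. Apply Lemma 3.2 with $q=p/2$, $W=(p(d+1)/\kappa)^p$ and $e=0$.

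In all four cases, summing over the rows gives
$$f(\hat z)\le(1+\varepsilon+O(\kappa))\sum_iA_i(z)+O(\kappa)\big(n+f(\hat z)\big).$$
Since $n\le f(\hat z)$, this implies (5). Summing the rates gives the stated sizes. ∎

## D Proofs for main approximation result

**Proof of Lemma 4.1.** For $p\ge2$, take $z^1=z^0$ and $v=z^*$, and use (2) and $B=\Theta(H)$.

For $p=1$, let $\bar c$ be the centroid of $\{u\in\overline{\mathcal D}:\|u\|_1=n\}$. By Fact A.3,
$$u\le(d\|u\|_1/n)\,\bar c\quad\text{coordinatewise, for all }u\in\overline{\mathcal D}.\tag{14}$$
Put $w=z^0+\bar c$ and $v=z^*+\kappa\bar c$. Since $g_y'\le1$, we have $f(v)\le\mathrm{OPT}+\kappa n\le(1+\kappa)\mathrm{OPT}$.

Let $z^1$ minimize $J(z)=\mathrm{KL}(z,w)+(n/d)\Phi(z)$. The function $J-\Psi$ is affine, so
$$B(v,z^1)=J(v)-J(z^1)\le\mathrm{KL}(v,w)+\frac nd\big(\Phi(v)-\Phi(z^1)\big).$$

For the first term, (14) gives $v\le2dYw$. On $[0,2dY]$ we have $x\log x-x+1=O(\log(dY))(\sqrt x-1)^2$. Hence $\mathrm{KL}(v,w)=O(\log(dY))H(v,w)$. Moreover, by (2) and $h(a,b)\le|a-b|$,
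$$H(v,w)\le3\big(H(v,z^*)+H(z^*,z^0)+H(z^0,w)\big)=O(f(z^0)).$$

For the second term, differentiate $J(tz^1)$ at $t=1$. This gives
$$\|z^1\|_1-\|w\|_1\le\sum_jz_j^1\log(z_j^1/w_j)=n\nu/d.$$
By (3), $\|z^1\|_1=O(Yf(z^0))$. By (14), $v\ge tz^1$ for $t=\kappa n/(d\|z^1\|_1)$. Fact A.2 yields
$$\Phi(v)-\Phi(z^1)\le\nu\log(1/t)=O(d)\big(\log(dY)+f(z^0)/n\big),$$
which completes the proof. ∎

**Proof of Lemma 4.2.** Let $r=\lceil\kappa^{-4}\rceil$. Among all sets of $\lceil(1-\kappa)r\rceil$ copies, choose a set $I$ that minimizes the largest pairwise value of $H$. Output its average $\bar z$.

Call a copy *good* if its loss is at most $50F/\kappa$, and *bad* if its loss exceeds $F/\kappa^2$. For small $\kappa$ no copy is both. Each of the following events has probability at least $0.98$:

- At most $\kappa r$ copies are not good.
- At most $50\kappa^2r$ copies are bad.
- The average of $\min\{f,F/\kappa^2\}$ over all copies is at most $(1+8\kappa)F$.

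The first two follow from Markov's inequality. The third follows from Chebyshev's inequality, since the truncated loss has variance at most $F^2/\kappa^2$. Assume all three events occur.

By (2), the good copies have pairwise $H$ at most $200F/\kappa$, so the same holds within $I$. Match each bad copy in $I$ with a distinct good copy in $I$.

The midpoint of a matched pair is coordinatewise at least half of the good copy. Its $H$-distance to that copy is $O(F/\kappa)$. In each coordinate, pass from the good copy to the midpoint in $p$ geometric steps, and apply Lemma 2.2(4) with $t=1/2$ to each step. This shows that the midpoint has loss $O(F/\kappa)$.

Replacing each matched pair by two copies of its midpoint does not change $\bar z$. By convexity,
$$f(\bar z)\le\frac{(1+8\kappa)rF+O(\kappa^2r\cdot F/\kappa)}{(1-\kappa)r}=(1+O(\kappa))F.\qquad∎$$

**Proof of Theorem 4.3.** Let $\kappa=c/\log(dY)$ for a small constant $c$. Consider one epoch, with $v$ as in Lemma 4.1. Sum Fact A.4 over all rows. Since row $i$ is drawn with probability $\pi_i/S$, we obtain
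$$\sum_iA_i(z^t)\le f(v)+S\Big(B(v,z^t)-\mathbb E\big[B(v,z^{t+1})\mid z^t\big]\Big).$$
Take expectations and telescope over $t$. By (5), convexity and the choice of $T$, the output $z$ of the epoch satisfies
$$\mathbb E[f(z)\mid z^0]\le(1+\varepsilon+O(\kappa))\mathrm{OPT}+O(\kappa)f(z^0).$$
The last coefficient is at most $1/2$, and $f(\mathbf 1)\le nY^2\le Y^2\mathrm{OPT}$. After $O(\log(Y/\kappa))$ epochs, the expected loss is thus at most $(1+\varepsilon+O(\kappa))\mathrm{OPT}$. Lemma 4.2 gives a bound $(1+\varepsilon+C\kappa)\mathrm{OPT}$ with probability at least $0.9$. In total, $\tilde O(S)$ counts are read.

All constants are uniform for accuracy parameters in $[\varepsilon/2,\varepsilon]$. We may therefore run the construction with $\varepsilon-C\kappa$ in place of $\varepsilon$. This changes the exponent of $Y$ by $O(\kappa)$, and $Y^{O(\kappa)}=O(1)$. ∎

**Proof of Theorem 4.4.** Fix $\varepsilon'\in(2,\varepsilon)$ and a small constant $\kappa$. We use Lemma 3.3 with accuracy $\varepsilon'$ and $\Lambda=Y/\log Y$. Since $\varepsilon'>2$, we have $K=O(\lambda)$.

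*Pilot estimates.* Compute $z^0$ by Fact A.5. Estimate $\sum_ic_{y_i}$ from $O(\log Y)$ uniformly sampled rows. Since $1\le c_y\le1+\log Y$, Chebyshev's inequality shows that the estimate $F$ is correct up to a factor $2$ with probability at least $0.99$. Condition on successful pilots. Then $n\le F\le2\,\mathrm{OPT}$.

For $y\le Y$ we have $y/c_y\le2y/\log(2\pi y)\le2\Lambda$, so $\|y\|_1\le4\Lambda F$. Cauchy–Schwarz gives
$$\|z^*-y\|_1^2\le4\|y\|_1H(z^*,y)\le16\Lambda F\,\mathrm{OPT}.$$
With the norm of Fact A.1 on $V$, it follows that
$$\|z^*-z^0\|_L^2\le9\|z^*-y\|_1^2=O(\Lambda F\,\mathrm{OPT}).\tag{15}$$

*The estimator.* Put $\xi_i=\sigma_i+d/n$ and $\pi_i=2\kappa^{-2}K\sqrt d\,\xi_i$. Draw independent $N_i\sim\mathrm{Poisson}(\pi_i)$, and read the rows with $N_i>0$. These rates do not depend on the pilots. Define
$$\tilde f(z)=\sum_i\frac{N_i}{\pi_i}g_{y_i}(z_i),\qquad\Psi_0(z)=\frac{\|z-z^0\|_L^2}{\Lambda F}+\frac Fd\Phi(z).$$
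Let $z$ minimize $\tilde f+\kappa\Psi_0$ over $\mathcal D$. Let $z^{(i)}$ be the minimizer after $N_i$ is increased by one.

*Loss on the sample.* Let $J=\tilde f+\kappa\|\cdot-z^0\|_L^2/(\Lambda F)$. By convexity, optimality of $z$, and Fact A.2,
$$J(z)-J(z^*)\le\frac{\kappa F}d\langle\nabla\Phi(z),z^*-z\rangle\le\frac{\kappa F\nu}d.$$
A Poisson variable with mean $\pi$ satisfies $\mathbb E[N\phi(N)]=\pi\,\mathbb E\phi(N+1)$. Together with (15), this gives
$$\sum_i\mathbb E\,g_{y_i}(z_i^{(i)})=\mathbb E\tilde f(z)\le(1+O(\kappa))\mathrm{OPT}.\tag{16}$$

*Stability.* The objective $\tilde f+\kappa\Psi_0$ increases by at least $\kappa B_{\Psi_0}(z^{(i)},z)$ from $z$ to $z^{(i)}$. By optimality of $z^{(i)}$, this increase is at most $g_{y_i}(z_i)/\pi_i$. Hence
$$P:=\kappa^2\pi_iB_{\Psi_0}(z^{(i)},z)\le\kappa\,g_{y_i}(z_i).$$
Put $a=z_i$, $b=z_i^{(i)}$, $e=0$ and $\omega=\xi_iF/\sqrt d\ge1$. Fact A.1 gives the first bound in (6), and (8) gives the second. Lemma 3.3 therefore yields
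$$g_{y_i}(z_i)\le(1+\varepsilon'+O(\kappa))\,g_{y_i}(z_i^{(i)}).$$

By (16), $\mathbb Ef(z)\le(1+\varepsilon'+O(\kappa))\mathrm{OPT}$. Apply Lemma 4.2 with $\kappa$ small enough. The expected number of counts read is $O(d^{3/2}\lambda)$. Aborting if the sample exceeds $100$ times this bound leaves a success probability above $2/3$. ∎

## E Proofs for lower bounds

Throughout, we place $d'=\lfloor d/5\rfloor$ copies of a block on the diagonal, so that $n=d'm$. The column space contains $\mathbf 1$ and has dimension at most $d$. The blocks can be fitted independently.

**Proof of Lemma 5.1.** Put
$$\gamma=1/\log Y,\qquad s=\lceil n\log Y/Y\rceil,\qquad\mu'=\mu\log^{4p}Y.$$
Suppose a correct algorithm reads at most $\gamma d'M$ counts. Draw $j_1,\dots,j_s$ independently and uniformly from the $d'M$ low rows. Let $I_r$ be the instance in which the counts of $j_1,\dots,j_r$ are raised to $Y$.

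*The optimum.* Use (L2) in the blocks with a raised count and (L1) in the others. A count $Y$ with predicted mean $Y/M$ costs at most $Y\log M+Y$. Thus
$$\mathrm{OPT}(I_r)\le O(n\log Y)+rY(\log M+O(1)).$$
Since $(s-1)Y\le n\log Y\le sY$, we obtain
$$\mathrm{OPT}(I_{s-1})=O(n\log^2Y),\qquad\mathrm{OPT}(I_s)\le sY(\log M+O(1)).\tag{17}$$

*The algorithm must predict small means.* Call an output *modest* if its mean on the low rows exceeds $\mu'$ in at most $2\gamma d'$ blocks. A correct output for $I_{s-1}$ is modest, for two reasons. First, at most $s-1\le\gamma d'$ blocks contain a raised count, because $m\le Y/\log^2Y$. Second, by (17), only $O(d'/\log^2Y)\le\gamma d'$ blocks have loss above $m\log^4Y$. In all remaining blocks, (L3) applies with $\ell=\log^4Y$.

Run the algorithm on $I_{s-1}$ and $I_s$ with the same random bits. The row $j_s$ is independent of the first run, so that run reads it with probability at most $\gamma$. If it does not, the two runs coincide. Hence the output $z$ on $I_s$ is modest with probability at least $2/3-\gamma$.

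*Small means are expensive.* Call $r\in[s]$ *lucky* if $z_{j_r}^p>\mu'$ or if $j_r=j_{r'}$ for some $r'\ne r$. If $z$ is modest and $s$ is lucky, then one of three events occurs:

- The first run reads $j_s$, which has probability at most $\gamma$.
- The first run has a modest output whose mean at $j_s$ exceeds $\mu'$, which has probability at most $2\gamma$.
- The row $j_s$ repeats an earlier draw, which has probability at most $\gamma$.

By symmetry, $\Pr[z\text{ is modest and }r\text{ is lucky}]\le4\gamma$ for every $r$. By Markov's inequality, the probability that $z$ is modest and more than $40\gamma s$ indices are lucky is at most $1/10$.

So with probability at least $2/3-\gamma-1/10>1/3$, at most $40\gamma s$ indices are lucky. The other indices are distinct rows, each with loss at least $Y(\log(Y/\mu')-1)$. By (7) and $\gamma\log M\le1$, we then have
$$f(z)\ge sY\Big((1+\varepsilon)\log M+\tfrac12\log\log Y-O(1)\Big).$$
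For large $Y$ this exceeds $(1+\varepsilon)\mathrm{OPT}(I_s)$ by (17), a contradiction.

*Oblivious algorithms.* For a movable block, first choose the low group of each copy uniformly and independently. Then $j_s$ is uniform on all $n$ rows and independent of the selected rows. An oblivious algorithm that reads at most $\gamma n$ counts therefore reads $j_s$ with probability at most $\gamma$. Given the low groups and the run on $I_{s-1}$, the row $j_s$ is still uniform on the low rows. The rest of the argument is unchanged. ∎

**Proof of Theorem 5.2.** In each part, $C$ is a sufficiently large constant.

(a) The block consists of an intercept only. It has $2M$ rows of count $1$, of which $M$ are low, and $M$ rows of count $2$. The constant means $1$ and $Y/M$ give (L1) and (L2). For $y\le2$, Lemma 2.2(1) gives $a^p\le2h(a,y^{1/p})+2y\le6g_y(a)$. So (L3) holds with $\mu=6$, and (7) holds for
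$$M=\lfloor Y^{1/(1+\varepsilon)}/\log^CY\rfloor.$$
The rows that are not low keep their counts. For every real $a$, they contribute
$$M\big(|a-1|^p+|a-2^{1/p}|^p\big)=\Omega(M|a|^p)$$
to $\|z-y^{1/p}\|_p^p$ when the block has predictor $a$. Hence all instances have $\rho=O(1)$.

(b) Put $U=\lfloor Y/2^p\rfloor$ and $G=\lceil M^{2/p}\rceil$. Take $M$ low rows $(1,0)$. For $t=1,2$, take $G$ rows $(1,t)$ of count $t^pU$. Then $m\le3M$.

Consider the fit $z_t=\zeta+tU^{1/p}$ with $0<\zeta\le Y^{1/p}$. By Lemma 2.2(5), each row with $t\ne0$ costs $O(\log Y+\zeta^2Y^{1-2/p})$. So $\zeta=1/Y$ gives (L1), and $\zeta=(Y/M)^{1/p}$ gives (L2).

For (L3), use Lemma 2.2(1) and $|x-1|\le|x^{p/2}-1|$. Any fit of loss at most $\ell m$ satisfies
$$\Big|\frac{z_t}{tU^{1/p}}-1\Big|\le\sqrt{\frac{\ell m}{GU}}\qquad(t=1,2).$$
Consequently $z_0=2z_1-z_2\le4U^{1/p}\sqrt{\ell m/(GU)}$. This gives (L3) with $\mu=O((M/Y)^{p/2-1})$. Thus $Y/\mu=\Omega(M(Y/M)^{p/2})$, and (7) holds for
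$$M=\lfloor Y^{p/(p+2\varepsilon)}/\log^CY\rfloor.$$

(c) For an integer $r$ with $r^3\le\sqrt Y$, consider the points
$$x_v=(1,v,\|v\|_2^2)\in\mathbb R^5,\qquad v\in[r]^3.$$
For $w\in[r]^3$ and $U=\lfloor Y/(3r^2)\rfloor$, define the counts
$$y_v=1+U\|v-w\|_2^2\le Y.$$
They are a linear function of $x_v$, so $y+\zeta\mathbf 1$ is a feasible fit for every $\zeta\ge0$. At most $26k^2$ grid points have $\ell_\infty$-distance $k$ from $w$. Hence $\sum_{v\ne w}1/y_v\le26r/U=O(r^3/Y)$, and Lemma 2.2(5) gives
$$\sum_{v\ne w}g_{y_v}(y_v+\zeta)=O\big(r^3(\log Y+\zeta^2/Y)\big).\tag{18}$$

Take $M=r^3$ copies of each point, so that $m=M^2$. The copies of $x_w$ are the low rows. The block is movable because $w$ is arbitrary. By (18), $\zeta=0$ gives (L1), and $\zeta=Y/M-1$ gives (L2). Since $a\le4g_1(a)$, (L3) holds with $\mu=4M$. Thus (7) holds for a cube
$$M=\Theta\big(Y^{1/(2+\varepsilon)}/\log^CY\big),$$
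and $m=\tilde\Omega(Y^{2/(2+\varepsilon)})$.

In all three parts $m\le Y/\log^2Y$ for large $Y$, so Lemma 5.1 applies. ∎

**Proof of Theorem 5.3.** Use the paraboloid from the preceding proof with one copy of each point, so that $m=r^3$. Let $R=\lceil\sqrt{Y\log Y}\rceil$. Independently in each block, choose $w$ uniformly and set its count to $1$ or $R$ by a fair coin. All other counts are $1+U\|v-w\|_2^2$. Taking $\zeta=0$ or $\zeta=R-1$ in (18) shows that
$$\mathrm{OPT}=O(d'm\log Y).$$

Suppose an oblivious algorithm reads at most $n/100$ counts. The expected number of blocks in which it reads $w$ is at most $d'/100$. So with probability at least $0.98$, it misses $w$ in at least $d'/2$ blocks. Condition on everything except the coins of the missed blocks. This fixes the output.

In each missed block, Lemma 2.2(1) shows that one of the two coin outcomes causes loss at least $(\sqrt R-1)^2/4\ge R/8$. With probability at least $1/2$, this outcome occurs in at least half of these blocks. Thus, with probability at least $0.49$, the loss is at least $d'R/32$ and the approximation ratio is $\Omega(\lambda/m)$.

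The ratio exceeds $1+\varepsilon$ for a cube $m=\Theta(\lambda/(1+\varepsilon))$ with a small enough constant. Hence $k_{\rm ob}(d,Y)>d'm/100=\Omega(d\lambda)$. ∎

**Proof of Proposition 5.4.** Some row $j\notin\{1,n\}$ is selected with probability $o(1)$. Set $y_j=Y$ and all other counts to $1$.

If row $j$ is missed, the unique minimizer on the subsample is $z=\mathbf 1$. Its full loss is at least $\log Y!=(1-o(1))Y\log Y$. The constant mean $Y/n$ has loss at most $Y\log n+O(Y)=(2/3+o(1))Y\log Y$. This gives the claimed ratio.

It remains to bound $\rho$. Let $u=y^{1/p}$, so that $\|u\|_p^p\le2Y$, and let $z\in V$. If $\|z\|_p\ge2\|u\|_p$, then $\|z\|_p^p\le2^p\|z-u\|_p^p$. Otherwise $\|z\|_p^p\le8Y$. An affine function on $n$ equally spaced points satisfies $|z_j|^p=O(\|z\|_p^p/n)$, so $|z_j|^p=o(Y)$. For large $Y$ we get $\|z-u\|_p^p\ge|z_j-u_j|^p\ge Y/2$, and hence $\|z\|_p^p\le16\|z-u\|_p^p$. ∎
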